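# A Necessary and Sufficient Design Condition for Uniformly Optimal Averaging of Nested Linear Models with Unknown Diagonal-plus-Toeplitz Error Covariance

Claude

*Autonomous unpublished manuscript*

A tracking portfolio can be built by averaging nested restricted least squares fits. We ask when the weights can be chosen optimally if the errors have unknown unequal variances and unknown stationary autocovariances. We assume a bounded condition number, a moment condition, an oracle risk above a given diverging level, and a smallest model whose dimension is negligible against that level. Then weights that asymptotically attain the oracle risk, uniformly in the mean and the covariance, exist if and only if an explicit time–frequency leverage of the hat matrices tends to zero. In that case a feasible information criterion is optimal over the whole weight simplex. Otherwise every weight rule fails, even for Gaussian errors. For Gaussian regressors with separable covariance and order of integration $d$, and risk levels $O(n)$, the answer changes at $d=1/2$. If $d\le 1/2$, optimality is possible exactly when there are $o(n)$ regressors. If $d>1/2$, it is possible only when the largest model is already optimal by itself.

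## 1. Introduction

An investor who replicates an index must decide how many stocks to use. Xie and Du [1] treated this as a problem of averaging nested linear models under a budget restriction. Their errors have a covariance matrix $\Omega$ whose diagonal is arbitrary and whose other entries depend only on the lag. Their criterion for the weights, the $k$-GIC, contains $\Omega$. They noted that such a matrix is hard to estimate, and they gave a feasible version only for independent and identically distributed (i.i.d.) errors.

This paper asks for which regressors optimal weights can be found at all when this $\Omega$ is unknown. The matrix has $2n-1$ free parameters and there are $n$ observations, so the obstacle might lie in the problem and not in any particular criterion.

For i.i.d. errors, optimal averaging is well understood. Hansen [2] proved optimality of the Mallows criterion on a grid of weights. Wan et al. [3] allowed continuous weights but restricted the candidate models. Peng et al. [4] and Peng [5] covered all nested models, with remainders that are powers of $\log n$. Peng [6] found the minimax rates for convex aggregation of affine estimators with known variance.

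Less is known when the covariance is unknown. Andrews [7], Hansen and Racine [8], and Liu and Okui [9] treated independent heteroscedastic errors and discrete sets of estimators. Zhang et al. [10] extended jackknife averaging to correlated errors, under a growth condition that can exclude the best candidates; see [11, Remarks 4 and 7]. Cheng et al. [11] averaged generalized least squares fits under stationary errors. They required a consistent estimate of $\Omega^{-1}$ and a bounded number of nonzero weights. These are the closest earlier results, and they give sufficient conditions. We know of no earlier characterization of the designs on which some rule succeeds.

We give such a characterization for well-conditioned covariances of the form used in [1], under a moment condition. Optimality is understood uniformly over all means and covariances for which the oracle risk is at least $a_n\to\infty$, and the smallest model has dimension $o(a_n)$. Theorem 8 shows that optimal weights exist exactly when a number $\kappa(a_n)$, computed from the hat matrices, tends to zero. No smoothness of the variances, decay of the autocovariances, or further bound on the number of models is needed. If $\log n\ll a_n=O(n)$ and the mean has squared norm $O(n)$, the same condition characterizes optimality in loss over continuous weights. The extension to continuous weights was left open in [1].

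Theorem 10 evaluates the condition for Gaussian regressors with separable covariance, when $a_n=O(n)$. With regressors that behave like returns, any $o(n)$ stocks can be handled, however slowly $a_n$ grows. With regressors that behave like prices, uniform optimality is impossible outside a trivial case.

Several of our devices have earlier sources. The penalty combines the squared residuals of White [12] with the bandwidth-free products of autocovariances of Robinson [13]. Slightly inflated penalties appear in Cavalier and Tsybakov [14], and the link between monotone shrinkage and isotonic regression in Beran and Dümbgen [15]. Hiding a random mean inside the noise is a standard method for lower bounds; see Verzelen [16]. Our upper and lower bounds are connected by the Adamjan–Arov–Krein theorem [17]. The splitting of eigenvalues in Section 5 resembles that of Bartlett et al. [18].

Section 2 sets up the model, and Section 3 studies the squared error. Section 4 introduces the criterion and proves the characterization. Section 5 treats random designs, and Section 6 concludes.

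## 2. Model Set-Up and Time–Frequency Leverage

After the restricted coefficients are eliminated, the fits in [1, (10)–(12)] have the form $y_0+P_m(Y-y_0)$, where $y_0$ is known and the $P_m$ are orthogonal projections. Subtracting $y_0$ from the response and from its mean, we obtain

$$Y=\mu+e\in\mathbb R^n,\qquad \hat\mu(w)=P(w)Y,\qquad P(w)=\sum_{m=1}^M w_mP_m .$$

The $P_m$ are nonrandom, have nested ranges, and have ranks $0\le k_1<\dots<k_M<n$. The mean $\mu$ is arbitrary, and $w$ ranges over the unit simplex $\mathcal W$. Put

$$L(w)=\|\hat\mu(w)-\mu\|^2,\qquad R(w)=EL(w),\qquad \xi=\min_{w\in\mathcal W}R(w)=R(w^*).$$

A *weight rule* is a measurable map from $Y$ to $\mathcal W$. It may depend on the design.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For random variables, $|\cdot|_6$ is the $L^6$ norm. Let $\mathcal V$ be the space of real symmetric matrices whose off-diagonal entries depend only on $|i-j|$. This is the structure in [1, (9)].

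**Assumption 1.** The error has mean zero and covariance $\Omega\in\mathcal V$, with $I\preceq\Omega\preceq KI$. For all vectors $v$ and symmetric matrices $A$,

$$|v^\top e|_6\le\nu\|v\|,\qquad |e^\top Ae-\operatorname{tr}(A\Omega)|_6\le\nu\|A\|_F .$$

Here $K>1$ is fixed, and $\nu$ is fixed and large enough to admit every Gaussian law with such a covariance. By Whittle [19], bounds of this form hold for linear transforms of independent standardized variables with bounded twelfth moments. Our rule is unchanged when $Y$ is rescaled, so the normalization of $\Omega$ only fixes the unit of risk. Through Section 4, the positive constants $c,C$ depend only on $K$ and $\nu$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$ for the Frobenius inner product. It keeps the main diagonal of a symmetric matrix and averages along each other diagonal. Define the *time–frequency leverage*

$$\Lambda(P)=\|\Pi P\|_F^2=\sum_{i=1}^nP_{ii}^2+2\sum_{j=1}^{n-1}\frac1{n-j}\Big(\sum_{i=1}^{n-j}P_{i,i+j}\Big)^2. \tag{1}$$

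For $a\ge1$, put

$$\kappa(a)=\max_{m\le M}\frac{\Lambda(P_m)}{k_m+a}.$$

A projection of rank $k$ satisfies $k^2/n\le\Lambda(P)\le k$. Dummies for single observations give $\Lambda(P)=k$. So do sine–cosine pairs at Fourier frequencies, since their hat matrix is circulant, although all their ordinary leverages equal $k/n$.

We first record two maximal inequalities.

**Lemma 1.** *(i) Let $a\ge1$, $\delta\ge a^{-1/3}$ and $r_m\ge k_m+a$. If $|U_m|_6^2\le Cr_m$ for all $m$, then $E\max_m(|U_m|-\delta r_m)_+\le C'\delta a$.*

*(ii) Let $(x_m)$ be a finite monotone sequence in $[0,x]$. If $|U_1|_6^2\le x$ and $|U_l-U_m|_6^2\le|x_l-x_m|$ for all $l,m$, then $E\max_mU_m^2\le Cx$.*

*Proof.* For (i), use $(|u|-s)_+\le u^6/s^5$. The $k_m$ are distinct integers, so the expectation is at most $C^3\delta^{-5}\sum_mr_m^{-2}\le 2C^3\delta^{-5}/a\le 2C^3\delta a$.

Part (ii) follows from Móricz [20, Theorem 1]. That theorem says that if all block sums satisfy $E|X_{i+1}+\dots+X_j|^6\le(u_{i+1}+\dots+u_j)^3$ with $u_i\ge0$, then the largest absolute partial sum has sixth moment at most $C(\sum_iu_i)^3$. □

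The next lemma uses the special structure of $\mathcal V$. It turns large leverage into a bounded perturbation of the covariance that has small trace norm.

**Lemma 2.** *For every orthogonal projection $P$ of rank $k\ge1$ there is $\Delta\in\mathcal V$ such that*

$$\|\Delta\|\le1,\qquad\|\Delta\|_1\le k,\qquad\operatorname{tr}(P\Delta)\ge\Lambda(P)/37 .$$

*Proof.* Let $U$ be the strictly upper triangular part of $\Pi P$, and put $u=\|U\|_F$. Then $\Lambda(P)=\sum_iP_{ii}^2+2u^2$ and $\operatorname{tr}(PU)=u^2\le k$. If $\sum_iP_{ii}^2\ge\Lambda(P)/37$, take $\Delta=\operatorname{diag}(P_{11},\dots,P_{nn})$. Otherwise $u^2/18\ge\Lambda(P)/37>0$.

The Adamjan–Arov–Krein theorem [17] states that, for a bounded Hankel operator $\Gamma$ on $\ell^2$ and an integer $r\ge0$, some Hankel operator $\Gamma_r$ of rank at most $r$ satisfies $\|\Gamma-\Gamma_r\|=s_{r+1}(\Gamma)$. Here $s_1\ge s_2\ge\cdots$ are the singular values.

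Reverse the columns of $U$. The resulting entries depend only on $i+j$ and vanish for $i+j>n$. Padding with zeros therefore gives an infinite Hankel matrix $\Gamma$ with the singular values of $U$. Take the leading $n\times n$ block of $\Gamma_r$ and reverse its columns. This gives a possibly complex Toeplitz matrix $U_r$ of rank at most $r$, with

$$\|U-U_r\|\le s_{r+1}(U)\le\frac u{\sqrt{r+1}},\qquad \|U_r\|_1\le\sum_{i\le r}\big(s_i(U)+s_{r+1}(U)\big)\le2u\sqrt r .$$

Choose $r=\lfloor u^2/64\rfloor$ and $q=\lfloor16k^2/u^2\rfloor$. Then

$$\|U-U_r\|\le8,\quad\|U_r\|_1\le\frac{u^2}4,\quad\|U-U_q\|\le\frac{u^2}{4k},\quad\|U_q\|_1\le8k .$$

Thus $T=U_q-U_r$ has $\|T\|\le9$ and $\|T\|_1\le9k$, and

$$\operatorname{Re}\operatorname{tr}(PT)\ge u^2-k\|U-U_q\|-\|U_r\|_1\ge u^2/2 .$$

Take $\Delta=\operatorname{Re}(T+T^\top)/18$, with the real part taken entrywise. □

## 3. Squared Error of the Average Estimator

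Write $b_m=(I-P_m)\mu$, $\beta_m=\|b_m\|^2$ and $t_m=\operatorname{tr}(P_m\Omega)$, so that $k_m\le t_m\le Kk_m$. Model $m$ has loss $L_m=\beta_m+e^\top P_me$ and risk $R_m=\beta_m+t_m$. As in [2], nesting gives

$$R(w)=\sum_{l,m}w_lw_m(\beta_{l\vee m}+t_{l\wedge m}). \tag{2}$$

**Lemma 3.** *(i) One has $\sum_mw_m^*\beta_m\le\xi$ and $\sum_mw_m^*t_m\le\xi$.*

*(ii) If $p_m\ge0$ and $\hat w$ minimizes $\|Y-P(w)Y\|^2+2\sum_mw_mp_m$ over $\mathcal W$, then*

$$\sum_m\hat w_mL_m\le L(\hat w)+\sum_m\hat w_mp_m .$$

*Proof.* (i) The first-order conditions for (2) give $\sum_mw_m^*(\beta_{l\vee m}+t_{l\wedge m})=\xi$ whenever $w_l^*>0$. Take the smallest and then the largest such $l$.

(ii) Let $l$ be the smallest index with $\hat w_l>0$, and put $\hat P=P(\hat w)$. We can move slightly from $\hat w$ both toward and away from the $l$th vertex. Hence

$$Y^\top(I-\hat P)(\hat P-P_l)Y=\sum_m\hat w_mp_m-p_l .$$

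Since $(I-\hat P)P_l=0$, the left side equals $Y^\top(\hat P-\hat P^2)Y=\sum_m\hat w_mL_m-L(\hat w)$. □

**Lemma 4.** *Under Assumption 1, for each $0<\delta\le1$ there is a random variable $\chi\ge0$ such that*

$$|L(w)-R(w)|\le\delta R(w)+\chi\quad\text{for all }w\in\mathcal W,$$

*and $E\chi\le C\{\delta^{-2}+\delta^{-1}\log(2+\|\mu\|)\}$.*

*Proof.* With $b=(I-P(w))\mu$, we have

$$L(w)-R(w)=\sum_{l,m}w_lw_m(e^\top P_{l\wedge m}e-t_{l\wedge m})-2e^\top P(w)b .$$

Apply Lemma 1(i) with $a=\delta^{-3}$ and $r_m=t_m+a$. It bounds the absolute value of the double sum by $\delta\sum w_lw_mt_{l\wedge m}+\chi'$, where $E\chi'\le C\delta^{-2}$.

For the last term, let $I_0=\{m:\|b_m\|\le1\}$ and $I_i=\{m:2^{i-1}<\|b_m\|\le2^i\}$ for $i\ge1$. At most $C\log(2+\|\mu\|)$ of these sets are nonempty. For each of those, put $\chi_i=2^{-i}\max_{m\in I_i}|e^\top b_m|$. Since $\|b_l-b_m\|^2=|\beta_l-\beta_m|$, Lemma 1(ii) gives $E\chi_i^2\le C$.

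Let $x$ be a convex combination of the $b_m$ that puts mass $V_i$ on $I_i$. Since $b_l^\top b_m=\beta_{l\vee m}$, we have $\|x\|^2\ge\sum_{i\ge1}4^{i-1}V_i^2$. Consequently,

$$|e^\top x|\le\sum_i2^iV_i\chi_i\le(1+4\|x\|^2)^{1/2}\Big(\sum_i\chi_i^2\Big)^{1/2}.$$

Now $P(w)b=b-(I-P(w))b$ is a difference of two such combinations, each of norm at most $\|b\|$. Therefore

$$2|e^\top P(w)b|\le\delta\|b\|^2+\delta/4+16\delta^{-1}\sum_i\chi_i^2 .$$

Adding the two bounds proves the lemma. □

## 4. A Feasible Information Criterion and Asymptotic Optimality

The penalty of the $k$-GIC involves $\Omega$ only through $t_m$, and $t_m=\operatorname{tr}((\Pi P_m)\Omega)$ because $\Omega\in\mathcal V$. This suggests evaluating the quadratic form $\Pi P_m$ at the residuals. We clip its eigenvalues to limit the effect of the unknown mean.

Fix $a\ge1$ and put

$$\delta=\max\{\kappa(a)^{1/2},\,a^{-1/3}\}.$$

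Let $A_m$ be obtained from $\Pi P_m$ by replacing each eigenvalue with the nearest point of $[-\delta,\delta]$. Define

$$\hat e_m=(I-P_m)Y,\qquad\hat t_m=(\hat e_m^\top A_m\hat e_m)_+ .$$

Let $\hat w$ minimize over $\mathcal W$ the convex quadratic criterion

$$\|Y-P(w)Y\|^2+2(1+\varepsilon)\sum_mw_m\hat t_m . \tag{3}$$

The factor $1+\varepsilon$ plays the role of $\hbar/k$ in [1].

**Lemma 5.** *Put $u_m=e^\top P_me-e^\top b_m$ and $\eta=4K\delta$. Under Assumption 1 there is a random variable $\rho\ge0$, with $E\rho\le C\delta a$, such that for all $m$*

$$\max\{|\hat t_m-t_m|,\ |u_m-t_m|,\ |L_m-R_m|\}\le\eta R_m+\rho .$$

*Proof.* We have $\|A_m\|\le\delta\le1$ and $\|A_m\|_F^2\le\Lambda(P_m)\le\delta^2(k_m+a)$. The inequality $(|x|-\delta)_+\le x^2/(4\delta)$ gives

$$\|A_m-\Pi P_m\|_1\le\delta(k_m+a)/4 .$$

Put $\tilde A_m=(I-P_m)A_m(I-P_m)$. Then $A_m-\tilde A_m=P_mA_m+(I-P_m)A_mP_m$ has trace norm at most $2\delta k_m$. Hence $q_m=\hat e_m^\top A_m\hat e_m$ satisfies

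$$|Eq_m-t_m|=\big|b_m^\top A_mb_m+\operatorname{tr}((\tilde A_m-\Pi P_m)\Omega)\big|\le3K\delta(R_m+a).$$

Moreover,

$$q_m-Eq_m=2b_m^\top\tilde A_me+e^\top\tilde A_me-\operatorname{tr}(\tilde A_m\Omega).$$

By Assumption 1, each of $q_m-Eq_m$, $u_m-t_m$ and $L_m-R_m$ has squared $L^6$ norm at most $C(R_m+a)$. By Lemma 1(i), all of them are bounded in absolute value by $\delta(R_m+a)+\zeta$, where $E\zeta\le C\delta a$. Finally, $|\hat t_m-t_m|\le|q_m-t_m|$. Take $\rho=\eta a+\zeta$. □

**Theorem 6.** *Suppose that Assumption 1 holds and $48K\delta\le\varepsilon\le1/2$. Then, for every $\mu\in\mathbb R^n$,*

$$(1-\varepsilon)L(\hat w)\le L(w^*)+3\varepsilon\xi+14\rho, \tag{4}$$

*and consequently $EL(\hat w)\le(1+8\varepsilon)\xi+C\delta a$.*

*Proof.* Put $p_m=(1+\varepsilon)\hat t_m$. The criterion (3) equals

$$\|e\|^2+L(w)+2\sum_mw_m(p_m-u_m).$$

By Lemma 5,

$$|p_m-u_m-\varepsilon t_m|\le3(\eta R_m+\rho),\qquad p_m\le2(t_m+\eta R_m+\rho).$$

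Write $\hat T=\sum\hat w_mt_m$ and $\hat R=\sum\hat w_mR_m$. Compare the criterion at $\hat w$ and $w^*$, and use Lemma 3(i) and $12\eta\le\varepsilon$. This gives

$$L(\hat w)+2\varepsilon\hat T\le L(w^*)+3\varepsilon\xi+\tfrac\varepsilon2\hat R+12\rho . \tag{5}$$

Lemmas 3(ii) and 5 give

$$\hat R\le\sum_m\hat w_mL_m+\eta\hat R+\rho\le L(\hat w)+2\hat T+3\eta\hat R+3\rho .$$

Since $\eta\le1/24$, it follows that $\hat R\le2L(\hat w)+4\hat T+6\rho$. Substituting in (5) cancels $\hat T$ and yields (4). Take expectations and use $(1+3\varepsilon)/(1-\varepsilon)\le1+8\varepsilon$. □

We next bound the performance of every weight rule from below.

**Theorem 7.** *There are $c,C_0,C_1>0$, depending only on $K$, with the following property. Let $a\ge1$, $m\ge2$ and $N=k_m+a$. Suppose that $\Delta\in\mathcal V$ satisfies $\|\Delta\|\le1$, $\|\Delta\|_1\le N$ and*

$$\omega:=\frac{[\operatorname{tr}((P_m-P_1)\Delta)]^2}{k_mN}\ge C_0N^{-1/3}.$$

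*Then, for every weight rule $\tilde w$, each of the inequalities*

$$EL(\tilde w)\ge(1+c\omega)\xi,\qquad\Pr\Big\{L(\tilde w)\ge(1+c\omega)\min_{w\in\mathcal W}L(w)\Big\}\ge\frac14$$

*holds for some mean and some Gaussian error satisfying Assumption 1, with $\xi\ge a$ and $\|\mu\|^2\le C_1N$.*

*Proof.* Since $\omega\le1$, taking $C_0$ large forces $N$ to be large.

First, we construct two priors under which the data have the same law. Put $\sigma^2=(K+1)/2$ and $\tau=\min\{1/8,(K-1)/(K+1)\}$. With $|\Delta|=(\Delta^2)^{1/2}$, define

$$\Omega_\pm=\sigma^2(I\pm\tau\Delta),\qquad S_\pm=\sigma^2\{P_m+\tau(|\Delta|\mp\Delta)\}.$$

Both $\Omega_\pm$ satisfy Assumption 1. Also $S_\pm\succeq0$, $\|S_\pm\|\le C$ and $\operatorname{tr}S_\pm\le CN$. Choose a unit vector $v$ with $P_Mv=0$. Draw independently

$$\mu\sim\mathcal N(2\sqrt N\,v,\,S_\pm),\qquad e\sim\mathcal N(0,\Omega_\pm).$$

The law of $Y$ does not depend on the sign, because

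$$S_\pm+\Omega_\pm=\Sigma:=\sigma^2(I+P_m+\tau|\Delta|).$$

Second, we show that no weight vector suits both priors. For $j\ge2$, put $Q_j=P_j-P_{j-1}$ and $\gamma_j=\sum_{l\ge j}w_l$. The simplex corresponds to $1\ge\gamma_2\ge\dots\ge\gamma_M\ge0$. The prior mean of $R(w)$ is

$$\bar R_\pm(w)=\text{const}_\pm+\sum_{j\ge2}\alpha_j(\gamma_j-y_j^\pm)^2,$$

where $\alpha_j=\operatorname{tr}(Q_j\Sigma)$ and $y_j^\pm=\operatorname{tr}(Q_jS_\pm)/\alpha_j$. We have $y_j^\pm\in[2/5,1]$ for $j\le m$, and $y_j^\pm\in[0,1/4]$ for $j>m$.

Fit a nonincreasing sequence by weighted least squares on each of these two index ranges separately. Such a fit consists of weighted block averages, so it stays within the range of its data and preserves their weighted sum. The joined fit is therefore feasible, and so it is the minimizer $\gamma^\pm$ of $\bar R_\pm$. It follows that

$$\sum_{j=2}^m\alpha_j(\gamma_j^--\gamma_j^+)=2\tau\sigma^2\operatorname{tr}((P_m-P_1)\Delta),\qquad\sum_{j=2}^m\alpha_j\le3\sigma^2k_m .$$

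Let $D_\pm(w)=\bar R_\pm(w)-\min\bar R_\pm$. Since $\gamma^\pm$ is a projection onto a convex set, $D_\pm(w)\ge\sum_j\alpha_j(\gamma_j-\gamma_j^\pm)^2$. With $g=\tau^2\sigma^2\omega N/3$, the Cauchy–Schwarz inequality gives

$$D_+(w)+D_-(w)\ge\tfrac12\sum_j\alpha_j(\gamma_j^+-\gamma_j^-)^2\ge2g\quad\text{for all }w .$$

Because $Y$ has the same law under both priors, one sign satisfies $\Pr\{D_\pm(\tilde w)\ge g\}\ge1/2$. Fix this sign and drop it from the notation.

Third, we pass from the prior to a fixed mean. For large $C_1$ and $N$, the event

$$\mathcal B=\{v^\top\mu\ge\sqrt N,\ \|\mu\|^2\le C_1N\}$$

has probability at least $7/8$. On it, $N\le\beta_M\le\xi\le R_1\le CN$.

Let $\psi=\max_l|\beta_l-E\beta_l|$. For $l<j$, the difference $\beta_l-\beta_j$ is a quadratic form in the centered Gaussian vector $\mu-E\mu$. After centering, its squared $L^6$ norm is at most $C\operatorname{tr}((P_j-P_l)S)$. Also $|\beta_1-E\beta_1|_6^2\le CN$. Lemma 1(ii) thus gives $E\psi\le C\sqrt N$. By (2), $|R(w)-\bar R(w)|\le\psi$, so $R(w)\ge\xi+D(w)-2\psi$ for all $w$.

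Apply Lemma 4 conditionally on $\mu$, with $\delta=N^{-1/3}$, and put $\zeta=N^{-1/3}\xi+2\psi+\chi$. Then

$$L(\tilde w)\ge\xi+\tfrac12D(\tilde w)-\zeta,\qquad\min_wL(w)\le\xi+\zeta .$$

If $C_0$ is large, then $E(\zeta1_{\mathcal B})\le CN^{2/3}\le g/64$. Therefore

$$E[(L(\tilde w)-\xi)1_{\mathcal B}]\ge\tfrac3{16}g-\tfrac1{64}g>\tfrac18g .$$

Some $\mu\in\mathcal B$ then has conditional excess risk at least $g/8\ge c\omega\xi$. This is the first inequality.

By Markov's inequality, the event $\mathcal B\cap\{D(\tilde w)\ge g\}\cap\{\zeta\le g/8\}$ has probability at least $1/4$. On it, $L(\tilde w)-\min L\ge g/4$ and $\min L\le CN$. Conditioning on $\mu$ gives the second inequality. □

Let $\mathcal P(a)$ be the set of all means and error laws that satisfy Assumption 1 and have $\xi\ge a$. The best risk ratio that a weight rule can guarantee is

$$\mathcal E(a)=\inf_{\tilde w}\ \sup_{\mathcal P(a)}\frac{EL(\tilde w)}\xi .$$

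We can now state the main theorem.

**Theorem 8.** *For every nested design and every $a\ge1$, with $\kappa=\kappa(a)$,*

$$\mathcal E(a)\le1+C(\sqrt\kappa+a^{-1/3})\qquad\text{if }\sqrt\kappa+a^{-1/3}\le c, \tag{6}$$

$$\mathcal E(a)\ge1+c\kappa^2\qquad\text{if }\kappa\ge C(k_1/a+a^{-1/6}). \tag{7}$$

*For a sequence of designs, let $a_n\to\infty$ and $k_1=o(a_n)$. Then the following are equivalent.*

*(i) $\kappa(a_n)\to0$.*

*(ii) $\limsup_n\mathcal E(a_n)\le1$.*

*If also $a_n/\log n\to\infty$ and $a_n=O(n)$, they are equivalent to the following.*

*(iii) Some sequence of weight rules satisfies $L(\tilde w)/\min_{w\in\mathcal W}L(w)\to1$ in probability, along every sequence in $\mathcal P(a_n)$ with $\|\mu\|^2=O(n)$.*

*Under (i), these conclusions are attained by criterion (3) with $a=a_n$ and $\varepsilon=\sqrt\delta$, which uses neither $K$ nor $\nu$.*

*Proof.* Theorem 6 with $\varepsilon=48K\delta$ gives (6).

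For (7), let $m$ attain the maximum in $\kappa$, and put $N=k_m+a$. If $C$ is large, then $\Lambda(P_m)=\kappa N>74k_1$, and so $m\ge2$. The matrix $\Delta$ given by Lemma 2 for $P_m$ satisfies

$$\operatorname{tr}((P_m-P_1)\Delta)\ge\kappa N/37-k_1\ge\kappa N/74 .$$

Thus $\omega\ge\kappa^2/74^2$, and Theorem 7 applies.

If (i) fails, this argument applies along a subsequence on which $\omega$ is bounded away from zero. The two conclusions of Theorem 7 then contradict (ii) and (iii), respectively. For (iii), note that $N=O(n)$.

If (i) holds, then $\delta\to0$, and eventually $48K\delta\le\sqrt\delta\le1/2$. Theorem 6 gives (ii). In the setting of (iii), apply Lemma 4 with its parameter tending to zero slowly. This gives $\sup_w|L(w)/R(w)-1|\to0$ in probability. Hence $L(w^*)/\xi$ and $\min_wL(w)/\xi$ tend to one in probability. Since $E\rho/\xi\le C\delta\to0$, (iii) follows from (4). □

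## 5. Random Designs: Returns and Prices

We now evaluate the condition for random regressors. Let $Z$ be the $n\times k_M$ matrix of regressors that remain after the restriction is eliminated. Let $P_m$ project onto its first $k_m$ columns. All risks, including the supremum in $\mathcal E$, are taken for given $Z$.

Assume that $Z$ is centered Gaussian, with

$$\operatorname{Cov}(Z_{ij},Z_{i'j'})=G_{ii'}\Xi_{jj'}.$$

The covariance $\Xi$ between stocks is any positive definite matrix. Define the symmetric matrix $\mathcal L$ by $x^\top\mathcal Lx=x_1^2+\sum_{i\ge2}(x_i-x_{i-1})^2$. We say that the regressors have *order of integration* $d\ge0$ if, for a fixed $B\ge1$,

$$B^{-1}\mathcal L^{-d}\preceq G\preceq B\mathcal L^{-d}. \tag{8}$$

The case $d=0$ covers heteroscedastic and serially correlated returns with well-conditioned covariance. The case $d=1$ covers their cumulative sums, which model log prices. In this section, constants may depend on $B$ and $d$.

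**Lemma 9.** *Let $Z$ have $k$ independent $\mathcal N(0,G)$ columns, where $G$ is any covariance matrix of rank at least $k$. The projection $P$ onto their span satisfies*

$$E\Lambda(P)\le Ck^2\|G\|_F^2/(\operatorname{tr}G)^2,$$

*with an absolute constant $C$.*

*Proof.* Rescale so that $\operatorname{tr}G=1$. The singular value decomposition of $Z$ gives

$$E\|P-ZZ^\top\|_F^2=E\|I_k-Z^\top Z\|_F^2=(k^2+k)\|G\|_F^2 .$$

If $z$ is one column, then independence gives

$$E\Lambda(ZZ^\top)=k^2\Lambda(G)+kE\Lambda(zz^\top-G).$$

Since $\sqrt\Lambda$ is a seminorm bounded by $\|\cdot\|_F$, it suffices to show that $E\Lambda(zz^\top-G)\le C\|G\|_F^2$. For any real matrix $A$, we have $\operatorname{Var}(z^\top Az)\le2\|G^{1/2}AG^{1/2}\|_F^2$. Hence, by (1),

$$E\Lambda(zz^\top-G)\le2\sum_iG_{ii}^2+4\sum_{j=1}^{n-1}\frac1{n-j}\sum_{i,l\le n-j}|G_{il}G_{i+j,l+j}| .$$

Fix $h=l-i$ and put $x_i=|G_{i,i+h}|$, with zero for indices out of range. Hilbert's inequality $\sum_{i,l\ge1}x_iy_l/(i+l-1)\le\pi\|x\|\|y\|$, applied with $y_l=x_{n+1-l}$, gives

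$$\sum_{i,j}\frac{x_ix_{i+j}}{n-j}\le\pi\sum_ix_i^2 .$$

Summing over $h$ completes the proof. □

The lemma also shows that the term $\sqrt\kappa$ in (6) has the right order in the worst case. Take two models with $k_1=0$ and $k_2=\lfloor hn\rfloor$, where $0<h<1$ is fixed, and let $a=n$. The lemma with $G=I$ supplies designs with $\kappa\le Ch^2$. Theorem 7 with $\Delta=I$ gives $\mathcal E(n)\ge1+ch$ for large $n$.

**Theorem 10.** *Suppose that the Gaussian design satisfies (8), with $d$ and $B$ fixed. Let $a_n\to\infty$, $a_n=O(n)$ and $k_1=o(a_n)$. Then $\mathcal E(a_n)\le1+o_p(1)$ if and only if*

$$\begin{cases}k_M=o(n),&\text{when }0\le d\le1/2,\\ k_M=o(a_n),&\text{when }d>1/2.\end{cases}$$

*Proof.* We show that $\kappa(a_n)\to0$ in probability under the stated condition. We also show that otherwise, along a subsequence, $\kappa(a_n)$ exceeds a positive constant with probability tending to one. The theorem then follows from (6) and (7).

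Multiplying $Z$ on the right by an invertible upper triangular matrix changes none of the $P_m$. We may therefore take $\Xi=I$. The eigenvalues of $\mathcal L$ are

$$4\sin^2\frac{(2j-1)\pi}{4n+2}\asymp(j/n)^2,\qquad j=1,\dots,n.$$

Let $H_r$ project onto the eigenvectors for the $r$ smallest of them. Let $P^{(k)}$ project onto the first $k$ columns of $Z$.

*Case 1: $d\le1/2$.* If $k_M/n\not\to0$, the bound $\kappa(a_n)\ge k_M^2/\{n(k_M+a_n)\}$ suffices. So let $k_M=o(n)$, and fix $0<\eta\le1/2$.

For $1\le\ell\le k_M$, put $r=\lceil\eta\ell\rceil$. Let $\tilde P^{(\ell)}$ project onto the first $\ell$ columns of $(I-H_r)Z$. For large $n$, both $P^{(\ell)}$ and $\tilde P^{(\ell)}$ have rank $\ell$ almost surely. Their ranges share a subspace of dimension at least $\ell-r$, so

$$\|P^{(\ell)}-\tilde P^{(\ell)}\|_F^2\le2r. \tag{9}$$

By Lemma 9 and (8),

$$E\Lambda(\tilde P^{(\ell)})\le C\ell^2\frac{\sum_{r<j\le n}j^{-4d}}{(\sum_{r<j\le n}j^{-2d})^2}\le\frac{C\ell^2}{r\log^2\{(n+1)/(r+1)\}}. \tag{10}$$

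For the last step, the convexity of $s\mapsto\log\sum_jj^{-s}$ shows that the ratio of sums is nondecreasing in $d$. It is therefore at most its value at $d=1/2$.

Consider $\ell_i=\lceil k_M(1-\eta)^i\rceil$, for those $i\ge0$ with $k_M(1-\eta)^i\ge1/2$. By (10) and Markov's inequality,

$$\Pr\{\Lambda(\tilde P^{(\ell_i)})>\eta\ell_i\text{ for some }i\}\le\frac C{\eta^2}\sum_{i\ge0}\Big(\log\frac n{4k_M}+i\eta\Big)^{-2}\longrightarrow0 .$$

Every integer $1\le k\le k_M$ satisfies $(1-\eta)k\le\ell_i\le k$ for some such $i$. For that $i$, we have $\|P^{(k)}-P^{(\ell_i)}\|_F^2\le\eta k$. Outside the exceptional event, (9) then gives

$$\Lambda(P^{(k)})\le3\{\eta k+2(\eta k+1)+\eta k\}=12\eta k+6 .$$

Thus $\kappa(a_n)\le12\eta+6/a_n$ with probability tending to one, and $\eta$ is arbitrary.

*Case 2: $d>1/2$.* Sufficiency follows from $\kappa(a_n)\le k_M/a_n$. For necessity, pass to a subsequence on which $k_M/a_n$ is bounded away from zero. Write $k=k_M$ and $P=P_M$, so that $k\to\infty$. We show that $\Lambda(P)\ge ck$ with probability tending to one. If $k>n/4$, this follows from $\Lambda(P)\ge k^2/n$. Assume therefore that $4k\le n$.

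The $4k$ largest eigenvalues of $G$ are at least $c(n/k)^{2d}$. A standard Gaussian $4k\times k$ matrix has smallest singular value at least $\sqrt k/2$ with probability at least $1-e^{-k/8}$ [21, Theorem II.13]. With that probability,

$$\lambda_{\min}(Z^\top Z)\ge ck(n/k)^{2d}.$$

Let $r=\min(Jk,n)$ for an integer $J$. By Chebyshev's inequality, $\|(I-H_r)Z\|_F^2$ is at most twice its mean with probability at least $1-2/k$. Since $2d>1$, that mean is at most $Ckn^{2d}(Jk)^{1-2d}$. On both events, for a large fixed $J$,

$$\|(I-H_r)P\|_F^2\le\frac{\|(I-H_r)Z\|_F^2}{\lambda_{\min}(Z^\top Z)}\le CJ^{1-2d}k\le\frac k{16}. \tag{11}$$

Let $\mathcal L_c$ be the symmetric circulant matrix with quadratic form $(x_1-x_n)^2+\sum_{i\ge2}(x_i-x_{i-1})^2$. For $s=J'k$, put

$$F=\{I+(n/s)^2\mathcal L_c\}^{-1}\in\mathcal V .$$

The eigenvalues of $\mathcal L_c$ are $4\sin^2(\pi l/n)\ge16l^2/n^2$, for $-n/2<l\le n/2$. Hence $0\preceq F\preceq I$ and $\|F\|_F^2\le\operatorname{tr}F\le1+s$.

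We have $I-F\preceq(n/s)^2\mathcal L_c$, and the forms of $\mathcal L_c$ and $\mathcal L$ agree on $\{x_n=0\}$. So $x^\top(I-F)x\le C(r/s)^2\|x\|^2$ on a subspace of codimension at most one in the range of $H_r$. For a large fixed $J'$ and large $k$, it follows that

$$\|(I-F)^{1/2}H_r\|_F^2\le1+Cr^3/s^2\le k/16 .$$

Together with (11), this gives $\|(I-F)^{1/2}P\|_F\le\sqrt k/2$, that is, $\operatorname{tr}(FP)\ge3k/4$. Finally, since $F\in\mathcal V$,

$$\Lambda(P)\ge\frac{[\operatorname{tr}(FP)]^2}{\|F\|_F^2}\ge\frac{9k^2}{16(1+s)}\ge ck .\qquad\square$$

When $k_M=o(a_n)$, we have $R_M\le\xi+Kk_M=(1+o(1))\xi$ on $\mathcal P(a_n)$. Thus, for $d>1/2$, uniformly optimal weights exist only when averaging gains nothing asymptotically over the largest model.

This failure needs neither heteroscedasticity nor long memory in the errors. In Theorem 7 we may take $\Delta=F/(1+J')$. The circulant matrix $F$ has nonnegative entries and unit row sums. The two covariances $\Omega_\pm$ then have constant variances, and their absolute autocovariances have uniformly bounded sums.

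## 6. Conclusions

Under Assumption 1, and with a negligible smallest model, the regressors alone determine whether nested models can be averaged with uniform asymptotic optimality. The deciding quantity is $\kappa(a_n)$, which can be computed before the response is seen. If it tends to zero, criterion (3) succeeds without estimating $\Omega$. If it does not, no weight rule succeeds. For the Gaussian designs of Section 5, this separates tracking based on returns from tracking based on prices, and the boundary lies at order of integration $1/2$.

The results have three limitations. First, the negative statements concern uniform optimality, so the unfavorable parameters may depend on $n$ and on the design. They do not exclude optimality at one fixed smooth spectral density. Second, the loss is the in-sample squared error used in [1], and the candidates are nested. Third, (6) and (7) identify when the excess risk ratio vanishes, but they do not give its exact size on each design.

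## References

[1] Q. Xie and M. Du, "The optimal selection for restricted linear models with average estimator," *Abstract and Applied Analysis*, Article ID 692472, 2014.

[2] B. E. Hansen, "Least squares model averaging," *Econometrica*, vol. 75, pp. 1175–1189, 2007.

[3] A. T. K. Wan, X. Zhang, and G. Zou, "Least squares model averaging by Mallows criterion," *Journal of Econometrics*, vol. 156, pp. 277–283, 2010.

[4] J. Peng, Y. Li, and Y. Yang, "On optimality of Mallows model averaging," arXiv:2309.13239.

[5] J. Peng, "Mallows-type model averaging: non-asymptotic analysis and all-subset combination," arXiv:2505.02637.

[6] J. Peng, "Optimal rates for aggregation of affine estimators," arXiv:2609.07166.

[7] D. W. K. Andrews, "Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors," *Journal of Econometrics*, vol. 47, pp. 359–377, 1991.

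[8] B. E. Hansen and J. S. Racine, "Jackknife model averaging," *Journal of Econometrics*, vol. 167, pp. 38–46, 2012.

[9] Q. Liu and R. Okui, "Heteroscedasticity-robust $C_p$ model averaging," *The Econometrics Journal*, vol. 16, pp. 463–472, 2013.

[10] X. Zhang, A. T. K. Wan, and G. Zou, "Model averaging by jackknife criterion in models with dependent data," *Journal of Econometrics*, vol. 174, pp. 82–94, 2013.

[11] T.-C. F. Cheng, C.-K. Ing, and S.-H. Yu, "Toward optimal model averaging in regression models with time series errors," *Journal of Econometrics*, vol. 189, pp. 321–334, 2015; arXiv:1503.06401.

[12] H. White, "A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity," *Econometrica*, vol. 48, pp. 817–838, 1980.

[13] P. M. Robinson, "Inference-without-smoothing in the presence of nonparametric autocorrelation," *Econometrica*, vol. 66, pp. 1163–1182, 1998.

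[14] L. Cavalier and A. B. Tsybakov, "Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation," *Mathematical Methods of Statistics*, vol. 10, pp. 247–282, 2001.

[15] R. Beran and L. Dümbgen, "Modulation of estimators and confidence sets," *The Annals of Statistics*, vol. 26, pp. 1826–1856, 1998.

[16] N. Verzelen, "Minimax risks for sparse regressions: ultra-high dimensional phenomenons," *Electronic Journal of Statistics*, vol. 6, pp. 38–90, 2012.

[17] V. M. Adamjan, D. Z. Arov, and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Mathematics of the USSR-Sbornik*, vol. 15, pp. 31–73, 1971.

[18] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proceedings of the National Academy of Sciences*, vol. 117, pp. 30063–30070, 2020.

[19] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, vol. 5, pp. 302–305, 1960.

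[20] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 35, pp. 299–314, 1976.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366, North-Holland, 2001.
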